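\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{{\mathbb R}}
\newcommand{\cQ}{{\mathcal Q}}

\begin{document}
\title{\bf Observation estimates for semilinear heat equations in $\R^n$ whose
nonlinearity is only $C^{1/2+\varepsilon}$ away from its zeros}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two bounded solutions of $\partial_ty-\Delta y+f(y)=0$ in $\R^n$, whose initial
data differ by a function in $L^2$, are observed at a single time on a thick
measurable set. We assume that $f$ is Lipschitz near its zeros, but elsewhere only
locally H\"older continuous with exponent $\alpha>1/2$. We prove an interpolation
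inequality with every exponent $\beta\in(0,1)$ and an observation estimate for the
initial difference. The two solutions are identical if they agree at the final
time on any set of positive measure. For $\alpha=1/2$ both estimates can fail, in
every dimension, even when the Cauchy problem is well posed.
\end{abstract}

\section{Introduction}

Fix $T>0$ and $n\ge1$. We are concerned with the Cauchy problem
\begin{equation}\label{eq}
\left\{\begin{array}{ll}
\partial_ty-\Delta y+f(y)=0&\text{in }\R^n\times(0,T],\\
y(\cdot,0)=y^0&\text{in }\R^n,
\end{array}\right.
\end{equation}
where $f:\R\to\R$ is continuous and $y^0$ is real and bounded. A \emph{solution}
is a bounded function with $y(t)=e^{t\Delta}y^0-\int_0^te^{(t-s)\Delta}f(y(s))\,ds$.
The observation problem asks how well $y$ is determined by the values of
$y(\cdot,T)$ on a set $\omega$.

Zheng and Yu \cite[Theorem 1.1]{ZY} consider a locally Lipschitz $f$ with
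$f(0)=0$, data in $L^2\cap L^\infty$, and an open set $\omega$ containing a ball of
fixed radius in each cube of a tiling. They prove \eqref{holder} below for one
exponent $\beta$, and they prove \eqref{initial}. Estimates of this kind go back to
Phung and Wang \cite{PW} on convex domains; see \cite{DWZ} for bounded potentials
in $\R^n$. For the free heat equation the admissible sets are exactly the thick
ones \cite{EV,WWZZ}. M.~Wang and C.~Zhang \cite{WZ} recently proved observability
from thick sets for bounded space-time potentials.

These results apply to the difference $\varphi=y_1-y_2$ of two solutions through
the potential $a=(f(y_1)-f(y_2))/\varphi$, which has to be bounded. Potentials in
suitable Lebesgue spaces are allowed in \cite{KT,ABG}. If $f$ is only
$\alpha$-H\"older, the available bound is $|a|\le C|\varphi|^{\alpha-1}$, and it
degenerates as the two solutions approach each other. The unique continuation
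theorems for sublinear equations in \cite{BM,AB} concern the vanishing of one
solution, and not of a difference. Our main purpose is to remove the Lipschitz
condition wherever $f\ne0$, and to find the H\"older exponent at which the
observation estimates break down.

\textit{Notation:} $\|\cdot\|_p$ is the norm of $L^p(\R^n)$, the $H^{-1}$ norm is
$\|(1-\Delta)^{-1/2}\cdot\|_2$, and $[g]_\sigma$ is the H\"older seminorm of order
$\sigma$. We write $\Gamma(x,t)=(4\pi t)^{-n/2}e^{-|x|^2/4t}$,
$B_r=\{|x|<r\}$ and $\log_+=\max\{\log,0\}$. Cubes have sides parallel to the axes.
We use two assumptions.
\begin{itemize}
\item[$(A_1)$] The measurable set $\omega$ is thick: there are $\gamma,L>0$ with
$|\omega\cap Q|\ge\gamma|Q|$ for every cube $Q$ of side $L$.
\item[$(A_2)$] The function $f$ is locally H\"older continuous with some exponent
$\alpha\in(\frac12,1)$, and it is Lipschitz in a neighborhood of each of its zeros.
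\end{itemize}

\begin{theorem}\label{main}
Assume $(A_1)$ and $(A_2)$, and let $M>0$. There is a constant
$C=C(n,f,M,T,\gamma,L)$ with the following property. Let $y_1,y_2$ be solutions of
\eqref{eq} with $|y_i|,|y_i^0|\le M$. Put $\varphi=y_1-y_2$, and suppose that
$\varphi_0=y_1^0-y_2^0$ is a nonzero element of $L^2(\R^n)$. Then
$0<\|\varphi(T)\|_2<\infty$, and the following hold.

\noindent$(i)$ With $\Lambda=1+\log_+(\|\varphi_0\|_2/\|\varphi(T)\|_2)$,
\begin{equation}\label{sharp}
\|\varphi(T)\|_2\le e^{C\sqrt\Lambda}\,\|\varphi(T)\|_{L^2(\omega)}.
\end{equation}
Moreover, for every $\beta\in(0,1)$,
\begin{equation}\label{holder}
\|\varphi(T)\|_2\le e^{C/(1-\beta)}\,\|\varphi_0\|_2^{1-\beta}\,
\|\varphi(T)\|_{L^2(\omega)}^{\beta}.
\end{equation}
$(ii)$ The initial difference satisfies
\begin{equation}\label{initial}
\|\varphi_0\|_2\le\exp\Big(C\frac{\|\varphi_0\|_2^2}{\|\varphi_0\|_{H^{-1}}^2}\Big)
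\|\varphi(T)\|_{L^2(\omega)}.
\end{equation}
$(iii)$ $y_1(x,T)\ne y_2(x,T)$ for almost every $x\in\R^n$.
\end{theorem}

\begin{remark}
We comment on the hypotheses and on the form of the estimates.
\begin{itemize}
\item[(a)] The theorem contains \cite[Theorem 1.1]{ZY}. It also covers
$f(s)=s(1+|s-1|^{2/3})$, and functions that are nowhere differentiable on an
interval.
\item[(b)] The condition at the zeros cannot be omitted. For
$f(s)=|s|^{\alpha-1}s$, comparison with the ordinary differential equation shows
that all small solutions vanish at time $T$.
\item[(c)] Thickness is necessary. If it fails, there are cubes $Q_k$ of side $k$
with $|\omega\cap Q_k|\to0$. Translating a fixed pair of solutions to their centers
makes $\|\varphi(T)\|_{L^2(\omega)}$ tend to zero and leaves the other norms
unchanged.
\item[(d)] The power $1/2$ of $\Lambda$ is optimal, by a classical example. Take
$f=0$, $\omega=\{|x|>1\}$, and let $\varphi(T)$ be a small multiple of
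$\prod_j(\sin x_j/x_j)^k$. Its spectrum lies in $[-k,k]^n$, so $\Lambda\le Ck^2$,
whereas $\|\varphi(T)\|_2\ge e^{ck}\|\varphi(T)\|_{L^2(\omega)}$ for large $k$.
The one-time estimate from measurable sets in \cite[Theorem 2.1]{WZ}, stated for
bounded potentials on bounded domains, has the factor $e^{C\Lambda^{3/2}}$, which
gives no inequality of the form \eqref{holder}.
\end{itemize}
\end{remark}

Our second result shows that the restriction $\alpha>1/2$ is needed for $(i)$ and
$(ii)$.

\begin{theorem}\label{counter}
Let $n\ge1$, $T>0$ and $\omega=\{|x|>1\}$. There is a bounded $f\in C^{1/2}(\R)$,
smooth near its zeros and with $f(s)+K_0s$ nondecreasing for some $K_0\ge0$, for
which the following holds. There are a bounded stationary solution $\bar y$ and a
nonzero $\phi\in C_0^\infty(\R^n)$ such that, for small $\varepsilon>0$, the
solutions $y_\varepsilon$ with data $\bar y-\varepsilon\phi$ are uniformly bounded
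and
\[
c\varepsilon\le\|y_\varepsilon(T)-\bar y\|_2\le C\varepsilon,\qquad
\|y_\varepsilon(T)-\bar y\|_{L^2(\omega)}\le C\varepsilon|\log\varepsilon|^{-1/2}.
\]
Thus \eqref{sharp} and \eqref{initial} fail, and \eqref{holder} fails for every
$\beta\in(0,1)$.
\end{theorem}

\begin{remark}
For this $f$, solutions are unique and depend on their data in a Lipschitz way.
The estimates fail because the unit sphere blocks small perturbations, like a
repulsive potential $1/|x|$ on the line. We do not know whether $(iii)$ persists
for $\alpha\le1/2$.
\end{remark}

The main step in the proof of Theorem \ref{main} is Lemma \ref{average}. Where
$f(y)\ne0$, the equation forces $\partial_ty$ or one of the $\partial_j^2y$ to be
nonzero. This produces cancellation in the averages of $a$, enough to replace $a$
by a bounded drift.

Section 2 carries out this linearization. Section 3 proves a local observation
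inequality for equations with a bounded drift. The two theorems are proved in
Section 4, and two auxiliary lemmas in Appendix A.

\section{Linearization of the system (\ref{eq})}

In this section $(A_2)$ holds, $|y_i|,|y_i^0|\le M$, and constants depend only on
$n,f,M,T$ unless indicated. We fix
\[
\frac12<\sigma<\alpha,\qquad \frac12<\kappa<\frac1{4(1-\sigma)},\qquad
\vartheta=\frac12-2\kappa(1-\sigma)\in\Big(0,\sigma-\frac12\Big).
\]

\begin{theorem}\label{gauge}
There are functions $\psi,q$ on $\R^n\times(0,T]$, with
$|\psi|+|\nabla\psi|\le Ct^\vartheta$ and $|q|\le C$, such that
$v=e^{-\psi}\varphi$ satisfies
\begin{equation}\label{lin}
v(t)=e^{t\Delta}\varphi_0+\int_0^te^{(t-s)\Delta}F(s)\,ds,\qquad
F=2\nabla\psi\cdot\nabla v+qv.
\end{equation}
If $\varphi_0\in L^2(\R^n)$, then
\begin{equation}\label{energy}
\|v(t)\|_2+\sqrt t\,\|\nabla v(t)\|_2\le C\|\varphi_0\|_2,\qquad 0<t\le T.
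\end{equation}
\end{theorem}

Removing a rough potential by an exponential factor is a known device; see for
instance \cite{HL}. The work lies in bounding $\nabla\psi$. We need two lemmas,
which are proved in Appendix A.

\begin{lemma}\label{regular}
Let $y$ be a solution with $|y|,|y^0|\le M$, and write $u=e^{t\Delta}y^0$,
$w=y-u$. Then $y$ is a classical solution for $t>0$. For $0<\tau\le T$ we have, on
$\R^n\times[\tau/2,\tau]$,
\begin{gather}
|D_x^j\partial_t^iu|\le C_{ij}\tau^{-i-j/2},\qquad
\sqrt\tau\,|\nabla y|+\tau|\partial_ty|+|\partial_tw|\le C,\label{r1}\\
|D_x^2w(x,t)-D_x^2w(x',t')|\le C\big((|x-x'|^2+|t-t'|)/\tau\big)^{\alpha/2},\label{r2}\\
|\partial_tw(x,t)-\partial_tw(x,t')|\le C(|t-t'|/\tau)^\sigma.\label{r3}
\end{gather}
\end{lemma}

The next lemma combines a bound of van der Corput type with Young's estimate for
Stieltjes integrals \cite{Yo}. Both parts need $\sigma>1/2$.

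\begin{lemma}\label{oned}
Let $g\in C_0^\infty(\R)$, let $J$ be a compact interval of length at most $\ell$,
and let $\phi\in C^1(J)$ satisfy $|\phi|+\ell|\phi'|\le1$. Let $\mu,B>0$.

\noindent$(i)$ If $Y\in C^2(J)$ and $|Y''|\ge\mu$, then
$|\int_Jg'(Y)\phi|\le C(\sigma,\mu)[g]_\sigma\ell^{2\sigma-1}$.

\noindent$(ii)$ If $Y\in C^1(J)$, $\mu\le|Y'|\le B$ and
$|J|^\sigma[Y']_\sigma\le B$, then
$|\int_Jg'(Y)\phi|\le C(\sigma,\mu,B)[g]_\sigma\ell^{\sigma}$.
\end{lemma}

A \emph{box of size $\ell$} is a product $\cQ$ of a closed cube of side $\ell$ and
a closed time interval of length $\ell^2$. For $\phi\in C^1(\cQ)$ and
$g\in C_0^\infty(\R)$, set
\[
\|\phi\|_\cQ=\sup_\cQ\big(|\phi|+\ell|\nabla\phi|+\ell^2|\partial_t\phi|\big),
\qquad a_g=\int_0^1g'(y_2+\lambda\varphi)\,d\lambda .
\]
Thus $a_g\varphi=g(y_1)-g(y_2)$.

\begin{lemma}\label{average}
Let $S\subset\{f\ne0\}$ be compact. There are $c_0,C>0$, depending also on $S$,
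such that
\[
\Big|\int_\cQ a_g\phi\,dx\,dt\Big|\le C[g]_\sigma\,\ell^{n+2\sigma}\|\phi\|_\cQ
\]
whenever $\operatorname{supp}g\subset S$, $0<\tau\le T$, and
$\cQ\subset\R^n\times[\tau/2,\tau]$ is a box of size $\ell\le c_0\tau^\kappa$.
\end{lemma}

\begin{proof}
Choose $\delta,\mu>0$ so that $|f|\ge\mu$ within distance $3\delta$ of $S$. Fix an
integer $k\ge2$ with $k(\kappa-\frac12)\ge1$, and put $\varrho=\ell/\sqrt\tau\le1$.
For $c_0\le1$,
\begin{equation}\label{small}
\varrho+\tau^{-1}\varrho^k\le Cc_0.
\end{equation}

\noindent{\it Step 1. Reduction to a function with nonvanishing source.}

By \eqref{r1} and \eqref{small}, each $y_i$ oscillates by at most $\delta$ on
$\cQ$ if $c_0$ is small. If $|\varphi|\ge\delta$ throughout $\cQ$, then
$|a_g|\le[g]_\sigma\delta^{\sigma-1}$, which suffices. Otherwise all values of
$y_1$ and $y_2$ on $\cQ$ lie in one interval of length $3\delta$. If this interval
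misses $S$, then $a_g=0$ on $\cQ$. So we may assume that on this interval $f$ has
one sign and $|f|\ge\mu$. Fix $\lambda\in[0,1]$ and let $Y=y_2+\lambda\varphi$. Then
\begin{equation}\label{nondeg}
\mu\le|\partial_tY-\Delta Y|=|\lambda f(y_1)+(1-\lambda)f(y_2)|\le C
\quad\text{on }\cQ.
\end{equation}
It is enough to bound $\int_\cQ g'(Y)\phi$ uniformly in $\lambda$, with
$\|\phi\|_\cQ=1$.

\noindent{\it Step 2. A partition of the box.}

Write $Y=U+W$, where $U$ and $W$ are the corresponding convex combinations of the
functions $u$ and $w$ of Lemma \ref{regular}. Fix $X_0\in\cQ$. For $1\le j\le n$,
let $P_j$ be the Taylor polynomial in $(x,t)$ of degree $k-1$ of $\partial_j^2U$ at
$X_0$, plus the constant $\partial_j^2W(X_0)$. By \eqref{r1}, \eqref{r2} and
\eqref{small},
\[
|\partial_j^2Y-P_j|\le C(\tau^{-1}\varrho^k+\varrho^\alpha)\le\frac{\mu}{8n}
\quad\text{on }\cQ
\]
if $c_0$ is small. Let $E_0$ be the part of $\cQ$ where $|P_j|\le\mu/(4n)$ for all
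$j$. For $j\ge1$, let $E_j$ be the part where $j$ is the first index with
$|P_j|>\mu/(4n)$. On a line, each $P_j\pm\mu/(4n)$ vanishes identically or has
fewer than $k$ zeros. Hence a line meets each of $E_0,\dots,E_n$ in at most
$C(n,k)$ intervals or points.

On $E_j$, $j\ge1$, we have $|\partial_j^2Y|\ge\mu/(8n)$. We apply Lemma
\ref{oned}$(i)$ in the variable $x_j$ and integrate in the others:
\[
\Big|\int_{E_j}g'(Y)\phi\Big|\le C[g]_\sigma\,\ell^{2\sigma-1}\ell^{n-1}\ell^2
=C[g]_\sigma\ell^{n+2\sigma}.
\]

\noindent{\it Step 3. The set $E_0$.}

Here $|\Delta Y|\le3\mu/8$, so $\mu/2\le|\partial_tY|\le C$ by \eqref{nondeg}. Let
$J$ be an interval with $\{x\}\times J\subset E_0$, and let
$p=\partial_tU(x,\cdot)$. On $J$ we have
$|p|\le|\partial_tY|+|\partial_tW|\le C$ and
$|J|^k|p^{(k)}|\le C\tau^{-1}\varrho^{2k}\le C$. The Landau--Kolmogorov inequality
gives
\[
|J|\sup_J|p'|\le C_k\big(\sup_J|p|+|J|^k\sup_J|p^{(k)}|\big)\le C.
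\]
With \eqref{r3}, this yields $|J|^\sigma[\partial_tY(x,\cdot)]_\sigma\le C$ on $J$.
We apply Lemma \ref{oned}$(ii)$ in the variable $t$, with $\ell^2$ in place of
$\ell$, and integrate in $x$. This gives
$|\int_{E_0}g'(Y)\phi|\le C[g]_\sigma\ell^{2\sigma}\ell^n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{gauge}]
The points of $[-M,M]$ near which $f$ is not Lipschitz form a compact subset of
$\{f\ne0\}$. Take $\zeta\in C_0^\infty(\{f\ne0\})$ equal to $1$ near this set, and
a compact neighborhood $S\subset\{f\ne0\}$ of its support. Then $f=f_0+f_1$, where
$f_0=(1-\zeta)f$ is Lipschitz on $[-M,M]$ and $f_1=\zeta f\in C^\alpha(\R)$.

\noindent{\it Step 1. For smooth $g$ supported in $S$, we show that
$\psi_g(t)=-\int_0^te^{(t-s)\Delta}a_g(s)\,ds$ satisfies}
\begin{equation}\label{psig}
|\psi_g|+|\nabla\psi_g|\le C[g]_\sigma t^\vartheta.
\end{equation}

Fix $(x,t)$ and $i\in\{0,1\}$, and let $\phi(x',s)=\nabla^i\Gamma(x-x',t-s)$. Split
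$(0,t)$ into the intervals $[2^{-j-1}t,2^{-j}t]$ and $[t-2^{-j}t,t-2^{-j-1}t]$,
$j\ge1$. Let $J$ be one of them and $\tau$ its right endpoint. Then
$J\subset[\tau/2,\tau]$, and $\frac12\min\{s,t-s\}\le|J|\le t-s$ for $s\in J$.
Divide $J$ into the least number of equal intervals whose length $\ell^2$ is at
most $c_0^2\tau^{2\kappa}$, and tile $\R^n\times J$ by boxes of size $\ell$. Then
\[
c\min\{s^\kappa,\sqrt{t-s}\}\le\ell\le\sqrt{t-s}\qquad(s\in J).
\]
By the upper bound, at every point $(x',s)$ of such a box $\cQ$,
\[
\|\phi\|_\cQ\le C(t-s)^{-(n+i)/2}e^{-|x-x'|^2/(C(t-s))}.
\]
Since $\ell^{n+2\sigma}=\ell^{2\sigma-2}|\cQ|$, summing Lemma \ref{average} over
all boxes gives
\[
|\nabla^i\psi_g(x,t)|\le C[g]_\sigma\int_0^t
\big(s^{-2\kappa(1-\sigma)}+(t-s)^{\sigma-1}\big)(t-s)^{-i/2}\,ds
\le C[g]_\sigma t^\vartheta .
\]

\noindent{\it Step 2. We prove \eqref{lin}.}

Let $g_k$ be mollifications of $f_1$ supported in $S$. As $\sigma<\alpha$, we have
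$\|g_k-f_1\|_\infty+[g_k-f_1]_\sigma\to0$. The map $g\mapsto\psi_g$ is linear. By
\eqref{psig}, $\psi_k=\psi_{g_k}$ and $\nabla\psi_k$ therefore converge uniformly
to some $\psi$ and $\nabla\psi$ obeying the stated bound. Write
$f_0(y_1)-f_0(y_2)=a_0\varphi$ with $|a_0|\le C$. Then
\[
\partial_t\varphi-\Delta\varphi+(a_0+a_{g_k})\varphi
=R_k:=(g_k-f_1)(y_1)-(g_k-f_1)(y_2),
\]
and $R_k\to0$ uniformly. Since $a_{g_k}$ is bounded and locally Lipschitz,
$\partial_t\psi_k-\Delta\psi_k=-a_{g_k}$ holds classically. So
$v_k=e^{-\psi_k}\varphi$ satisfies
\[
\partial_tv_k-\Delta v_k=2\nabla\psi_k\cdot\nabla v_k+(|\nabla\psi_k|^2-a_0)v_k
+e^{-\psi_k}R_k.
\]
By \eqref{r1}, $v_k$ and $\sqrt t\,\nabla v_k$ are bounded and converge uniformly
to $v$ and $\sqrt t\,\nabla v$. Also $\|v_k(t)-e^{t\Delta}\varphi_0\|_\infty\to0$
as $t\to0$. Hence Duhamel's formula holds for $v_k$. Its limit is \eqref{lin}, with
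$q=|\nabla\psi|^2-a_0$.

\noindent{\it Step 3. We prove \eqref{energy}.}

For $p\in\{2,\infty\}$ consider the norm
$\sup_te^{-\lambda t}(\|v(t)\|_p+\sqrt t\|\nabla v(t)\|_p)$. The integral operator
in \eqref{lin} has norm at most
\[
C\sup_{t\le T}\int_0^te^{-\lambda(t-s)}\frac{\sqrt t\,ds}{\sqrt{s(t-s)}}
\le C\lambda^{-1/4}\le\frac12
\]
for large $\lambda$. The case $p=\infty$ identifies $v$ with the Neumann series,
and the case $p=2$ bounds this series as claimed.
\end{proof}

\section{A local observation inequality}

Let $v$ be as in Theorem \ref{gauge}, with $0\ne\varphi_0\in L^2$. Then
$F=\partial_tv-\Delta v$ satisfies
\[
|F|\le K(|v|+|\nabla v|),\qquad K=K(n,f,M,T).
\]
By \eqref{lin}, \eqref{energy} and $L^2$ regularity, $v\in C([0,T];L^2)$, and
$v\in H^1(t_1,T;L^2)\cap L^2(t_1,T;H^2)$ for each $t_1>0$. We first recall the
properties of the frequency function, which come from \cite{Po,EFV}. Put
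$K_1=2K+K^2$.

\begin{lemma}\label{freq}
Let $G=\Gamma(x-z,\theta)$ with $\theta=T-t+h$, $h>0$. Set $H=\int v^2G\,dx$ and
$N=H^{-1}\int|\nabla v|^2G\,dx$. Almost everywhere on an interval where $H>0$,
\begin{equation}\label{fq}
N-K_1\le-H'/H\le3N+K_1,\qquad N'\le N/\theta+K^2(1+N).
\end{equation}
The same holds for $G=1$ without the term $N/\theta$. For the Gaussian weight and
all $t>0$ with $H>0$,
\begin{equation}\label{moment}
\int|x-z|^2v^2G\,dx\le16n\theta(1+\theta N)H.
\end{equation}
\end{lemma}

\begin{proof}
We use the inner product and norm of $L^2(G\,dx)$. Let $D=NH$ and
$\mathcal Av=-G^{-1}\operatorname{div}(G\nabla v)$. Integration by parts gives
$\langle\mathcal Av,v\rangle=D$ and $\|\mathcal Av\|^2=\|D_x^2v\|^2+D/(2\theta)$.
Since $\partial_tG=-\Delta G$, it also gives
\[
H'=-2D+2\langle F,v\rangle,\qquad
D'=-2\|\mathcal Av\|^2+2\langle F,\mathcal Av\rangle+D/\theta .
\]
These identities extend from smooth functions by density, and they hold for $G=1$
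with $1/\theta=0$. The first part of \eqref{fq} follows from
$2|\langle F,v\rangle|\le D+K_1H$. The second follows from
\[
N'-\frac N\theta=\frac2H\big(\langle F,\mathcal Av-Nv\rangle-\|\mathcal Av-Nv\|^2\big)
\le\frac{\|F\|^2}{2H}\le K^2(1+N).
\]
Finally, let $I$ be the integral in \eqref{moment}. From
$(x-z)G=-2\theta\nabla G$ we get
$I=2n\theta H+4\theta\langle v,(x-z)\cdot\nabla v\rangle\le2n\theta H+I/2+8\theta^2D$.
\end{proof}

Take $G=1$ and write $N_0=\|\nabla v\|_2^2/\|v\|_2^2$. By \eqref{fq},
$e^{-K^2t}(1+N_0)$ is nonincreasing as long as $v(t)\ne0$, so $\log\|v(t)\|_2$
cannot reach $-\infty$. Hence $v(t)\ne0$ for all $t\in[0,T]$. Integrating the first
inequality in \eqref{fq} over $(0,t_1)$ and using this monotonicity, we obtain
\begin{equation}\label{global}
N_0(t)\le C\Big(1+\frac1{t_1}\log_+\frac{\|\varphi_0\|_2}{\|v(t_1)\|_2}\Big),
\qquad0<t_1\le t\le T.
\end{equation}

Let $\tau_0=\min\{T,1\}/2$. For $z\in\R^n$, $0<h\le\tau_0$ and $0\le s\le\tau_0$,
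let $H(z,h,s)$ and $N(z,h,s)$ be the Gaussian quantities at time $T-s$. Thus
\[
H(z,h,s)=\int v^2(x,T-s)\,\Gamma(x-z,h+s)\,dx>0.
\]
Put $\nu(z,h,s)=1+(h+s)N(z,h,s)$. By \eqref{fq}, $e^{K^2s}\nu$ is nondecreasing in
$s$, and
\begin{equation}\label{growth}
N-K_1\le\partial_s\log H\le3N+K_1.
\end{equation}
Averaging $\nu$ over $[\tau,2\tau]$ therefore gives
\begin{equation}\label{ratio}
\nu(z,h,s)\le C\Big(1+\log_+\frac{H(z,h,2\tau)}{H(z,h,\tau)}\Big)
\qquad\text{if }h\le2\tau\le\tau_0,\ s\le\tau .
\end{equation}

We say that a cube $Q$ of side $\rho$ has \emph{type} $m\ge1$ if
$\rho^2/m\le\tau_0$ and
\[
\nu(z,h,s)\le m\qquad\text{for }z\in Q,\quad0<h\le\rho^2/m,\quad0\le s\le\rho^2/m.
\]
In that case every subcube of $Q$ has type $m'$ for every $m'\ge m$.

\begin{theorem}\label{local}
Let $Q$ be a cube of type $m$ and side at most $L$, and let $E\subset Q$ be
measurable with $|E|\ge\gamma|Q|$. Then, with $C=C(n,K,T,\gamma,L)$,
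\[
0<\int_Qv^2(x,T)\,dx\le e^{Cm}\int_Ev^2(x,T)\,dx.
\]
\end{theorem}

The proof halves the type on subcubes, as Logunov and Malinnikova \cite{LM} do with
the doubling index of an elliptic equation. Averaging over Gaussian centers,
descending to a cube of bounded frequency in which $E$ keeps its density, and
comparing there with caloric functions is the scheme of \cite{WZ}. Our halving
argument is different: it uses the semigroup law and loses only a fixed factor in
scale.

\begin{lemma}\label{center}
Let $0<2\tau\le\tau_0$, $m\ge1$ and $H(z_0,2\tau,2\tau)\le e^mH(z_0,2\tau,0)$. Then
\[
\nu(z,h,s)\le C(n,K)\big(m+|z-z_0|^2/\tau\big)
\qquad(z\in\R^n,\ 0<h\le\tau,\ 0\le s\le\tau).
\]
\end{lemma}

\begin{proof}
By \eqref{growth}, $H(z_0,2\tau,2\tau)\le e^{m+K_1}H(z_0,2\tau,\tau)$. So
\eqref{ratio} gives $\nu(z_0,2\tau,\tau)\le Cm$. For $h\le\tau$ we have
\[
\Gamma(x-z,h+2\tau)\le Ce^{|z-z_0|^2/4\tau}\Gamma(x-z_0,4\tau),\qquad
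\Gamma(x-z,h+\tau)\ge e^{-|x-z|^2/4\tau}\Gamma(x-z_0,3\tau).
\]
The first inequality gives
$H(z,h,2\tau)\le Ce^{|z-z_0|^2/4\tau}H(z_0,2\tau,2\tau)$. The second, with Jensen's
inequality and \eqref{moment}, gives
\[
H(z,h,\tau)\ge e^{-C(m+|z-z_0|^2/\tau)}H(z_0,2\tau,\tau).
\]
Insert these bounds in \eqref{ratio}.
\end{proof}

\begin{lemma}\label{child}
There are an integer $A\ge2$ and constants $m_*\ge2$ and $C$, depending only on
$n,K$, with the following property. Divide a cube $Q$ of type $m$ into $A^n$ equal
cubes, called its children.

\noindent$(i)$ If $m\ge m_*$, some child has type $m/2$.

\noindent$(ii)$ Every child $Q'$ satisfies
$0<\int_Qv^2(x,T)\,dx\le e^{Cm}\int_{Q'}v^2(x,T)\,dx$.
\end{lemma}

\begin{proof}
Let $\rho$ be the side of $Q$, and let $\epsilon=1/(204n)$.

$(i)$ Let $z$ be the center of $Q$. Put $h=\epsilon\rho^2/m$ and $\tau=\delta h$,
where $\delta\le1/4$ is chosen below. By the semigroup law,
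\[
H(z,h,s)=\int\Gamma(z'-z,h-2\tau)\,H(z',2\tau,s)\,dz'.
\]
Hence $d\mathbb P=H(z,h,0)^{-1}\Gamma(z'-z,h-2\tau)H(z',2\tau,0)\,dz'$ is a
probability measure. Since $N(z,h,s)\le m/h$ for $s\le2\tau$, \eqref{growth} gives
\[
\int\frac{H(z',2\tau,2\tau)}{H(z',2\tau,0)}\,d\mathbb P(z')
=\frac{H(z,h,2\tau)}{H(z,h,0)}\le e^{6\delta m+K_1}.
\]
For fixed $x$, the function
$\Gamma(z'-z,h-2\tau)\Gamma(x-z',2\tau)/\Gamma(x-z,h)$ is a Gaussian density in
$z'$. Its mean is $z+(1-2\delta)(x-z)$, and its variance in each coordinate is at
most $h$. Thus \eqref{moment} gives
\[
\int|z'-z|^2\,d\mathbb P(z')\le16nhm+nh\le\rho^2/12.
\]
By Markov's inequality, applied to these two integrals, there is a point $z'$ with
\[
|z'-z|<\rho/2,\qquad H(z',2\tau,2\tau)\le3e^{6\delta m+K_1}H(z',2\tau,0),
\]
because each condition fails with probability at most $1/3$. Let $Q'$ be a child
containing $z'$. By Lemma \ref{center},
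\[
\nu(z'',h',s)\le C\Big(\delta m+\frac{m}{A^2\delta}+1\Big)
\qquad(z''\in Q',\ h'\le\tau,\ s\le\tau),
\]
with $C=C(n,K)$. Choose $\delta$ small, then $A$ large, then $m_*$ large, so that
the right side is at most $m/2$ and $2/A^2\le\delta\epsilon$. The last condition
says that $(\rho/A)^2/(m/2)\le\tau$. So $Q'$ has type $m/2$.

$(ii)$ Now let $z$ be the center of the given child $Q'$, and let
$h=\epsilon(\rho/A)^2/m$. By \eqref{moment}, at least half of the positive integral
$H(z,h,0)$ comes from $Q'$. Therefore
\[
e^{-n\rho^2/4h}\int_Qv^2(x,T)\,dx\le(4\pi h)^{n/2}H(z,h,0)
\le2\int_{Q'}v^2(x,T)\,dx.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{local}]
Positivity is part of Lemma \ref{child}$(ii)$.

\noindent{\it Step 1. Cubes of type $m_*$.}

We claim that there are $\rho_0,C>0$ such that
$\int_Qv^2(T)\le C\int_Ev^2(T)$ whenever $Q$ has type $m_*$ and side at most
$\rho_0$. Otherwise there are functions $v_k$ with the same $K$, cubes $Q_k$ of
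type $m_*$ with centers $z_k$ and sides $\rho_k\to0$, and sets $E_k\subset Q_k$ of
density at least $\gamma$, for which the quotient of the two integrals tends to
infinity. Put $b=1/m_*$ and
\[
V_k(x,t)=c_kv_k(z_k+\rho_kx,T+\rho_k^2t),\qquad
\int V_k^2(x,0)\Gamma(x,b)\,dx=1,
\]
where the second equation defines $c_k>0$. By the definition of type and
\eqref{growth},
\[
\int(V_k^2+|\nabla V_k|^2)(x,-s)\,\Gamma(x,b+s)\,dx\le C\qquad(0\le s\le b).
\]
Each $V_k$ solves a heat equation whose drift and potential tend uniformly to zero.
By the interior boundedness and H\"older estimates for such equations \cite{Li}, a
subsequence converges locally uniformly on $\R^n\times[-b/2,0]$ to a solution $V$
of the heat equation. By \eqref{moment},
$\int|x|^2V_k^2(x,0)\Gamma(x,b)\,dx\le16n$, so $V(\cdot,0)\not\equiv0$. This
function is real analytic, hence nonzero almost everywhere. The integrals of its
square over subsets of the unit cube of measure at least $\gamma$ thus have a
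positive lower bound. By uniform convergence the quotients stay bounded, a
contradiction.

If the side of $Q$ lies between $\rho_0$ and $L$, we pass a bounded number of times
to a child in which $E$ has the largest density, and use Lemma \ref{child}$(ii)$.

\noindent{\it Step 2. Cubes of arbitrary type.}

We construct nested cubes $Q_k$ of type $m_k$, starting from $Q_0=Q$ and $m_0=m$,
and stop when $m_k\le m_*$. Put $d_k=|E\cap Q_k|/|Q_k|$, $\lambda=\gamma/(2m)$ and
$\eta=A^{-n}/2$. If $m_k>m_*$, Lemma \ref{child}$(i)$ lets us assign the type
$m_k/2$ to one child of $Q_k$ and the type $m_k$ to the others. The mean assigned
type is $(1-\eta)m_k$, and the mean density of $E$ is $d_k$. So some child
$Q_{k+1}$, with assigned type $m_{k+1}$, satisfies
\[
d_{k+1}-\lambda m_{k+1}\ge d_k-\lambda m_k+\lambda\eta m_k.
\]
Summing gives $1\ge d_k\ge\gamma/2+\lambda\eta\sum_{j<k}m_j$. Hence the
construction stops, and at the last cube $d_k\ge\gamma/2$ and
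$\sum_{j<k}m_j\le2m/(\gamma\eta)$. Lemma \ref{child}$(ii)$ along the chain gives
$\int_Qv^2(T)\le e^{Cm}\int_{Q_k}v^2(T)$. It remains to apply Step 1 to $Q_k$, with
$\gamma/2$ in place of $\gamma$.
\end{proof}

\section{Proof of the main results}

\subsection{Proof of Theorem \ref{main}}

\begin{proof}
Let $v$ be given by Theorem \ref{gauge}. Then
$C^{-1}|\varphi|\le|v|\le C|\varphi|$, and we have seen that
$0<\|v(T)\|_2\le C\|\varphi_0\|_2$.

\noindent{\it Step 1. We prove \eqref{sharp} and \eqref{holder}.}

By \eqref{fq}, $\|v(T)\|_2\le C\|v(T/2)\|_2$. So \eqref{global} gives
$N_0\le C\Lambda$ on $[T/2,T]$. Put $\tau=\tau_0/(2\sqrt\Lambda)$. By \eqref{fq}
again,
\[
\|v(T-2\tau)\|_2^2\le e^{C\Lambda\tau}\|v(T)\|_2^2\le e^{C/\tau}\|v(T)\|_2^2.
\]
Tile $\R^n$ by a grid of cubes $Q$ of side $L$, with centers $z_Q$. Since
$\sum_Q\Gamma(x-z_Q,4\tau)\le C\tau^{-n/2}$, there is a constant $B$ such that
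\[
\sum_QH(z_Q,2\tau,2\tau)\le\tfrac12e^{B/\tau}\|v(T)\|_2^2.
\]
We separate good and bad cubes, as in \cite{Ko}. Call $Q$ good if
$H(z_Q,2\tau,2\tau)\le e^{B/\tau}\int_Qv^2(T)$. The other cubes carry at most half
of $\|v(T)\|_2^2$. Since $\int_Qv^2(T)\le e^{C/\tau}H(z_Q,2\tau,0)$, Lemma
\ref{center} shows that $\nu(z,h,s)\le C/\tau$ for $z$ in a good cube and
$h,s\le\tau$. After enlarging $C$ so that $C\ge L^2$, every good cube has type
$C/\tau$. Theorem \ref{local} with $E=\omega\cap Q$ now gives
\[
\|v(T)\|_2^2\le2\sum_{Q\ \rm good}\int_Qv^2(T)\le2e^{C/\tau}\int_\omega v^2(T),
\]
which proves \eqref{sharp}.

To obtain \eqref{holder}, raise \eqref{sharp} to the power $\beta$ and use
\[
\beta C\sqrt\Lambda\le(1-\beta)\Lambda+\frac{C^2}{4(1-\beta)},\qquad
e^\Lambda\le C'\frac{\|\varphi_0\|_2}{\|\varphi(T)\|_2}.
\]
The second inequality follows from \eqref{energy}.

\noindent{\it Step 2. We prove \eqref{initial}.}

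Normalize the norms by writing $P=\|\varphi_0\|_2$ and
$\chi=P^2/\|\varphi_0\|_{H^{-1}}^2\ge1$. For the probability measure proportional
to $(1+|\xi|^2)^{-1}|\widehat{\varphi_0}|^2d\xi$, the mean of $|\xi|^2$ is
$\chi-1$. Jensen's inequality gives
\[
\|e^{t\Delta}\varphi_0\|_2\ge\|e^{t\Delta}\varphi_0\|_{H^{-1}}
\ge e^{-t\chi}\chi^{-1/2}P.
\]
Theorem \ref{gauge} gives $\|F(s)\|_2\le Cs^{\vartheta-1/2}P$. Take
$t_1=\eta\log(e\chi)/\chi\le\eta$, where $0<\eta\le\min\{T,\vartheta/2\}$. Then, by
\eqref{lin},
\[
\|v(t_1)\|_2\ge\big((e\chi)^{-\eta}\chi^{-1/2}-Ct_1^{1/2+\vartheta}\big)P
\ge(1-C'\sqrt\eta)(e\chi)^{-\vartheta/2}\chi^{-1/2}P,
\]
with $C'$ independent of $\eta$ and $\chi$. Fix $\eta$ with $C'\sqrt\eta\le1/2$.
Then $\|v(t_1)\|_2\ge P/(2e\chi)$, and \eqref{global} gives $N_0\le C\chi$ on
$[t_1,T]$. By \eqref{fq}, $P\le e^{C\chi}\|\varphi(T)\|_2$. In particular
$\Lambda\le C\chi$, and \eqref{sharp} yields \eqref{initial}.

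\noindent{\it Step 3. We prove $(iii)$.}

Since $H>0$, Lemma \ref{center} shows that every cube has some finite type. By
Theorem \ref{local}, $v(T)$ cannot vanish on a subset of positive measure of any
cube.
\end{proof}

\subsection{Proof of Theorem \ref{counter}}

\begin{proof}
{\it Step 1. We construct $f$ and $\bar y$.}

Let $f_*(s)=-1-\sqrt{(1-s)_+}$. By Peano's theorem, the problem
\[
Y''+\frac{n-1}rY'=f_*(Y),\qquad Y(1)=1,\quad Y'(1)=0,
\]
has a $C^2$ solution near $r=1$. As $Y''(1)=-1$, there is $d\in(0,1/4)$ such that
on $[1-2d,1)$ the function $Y$ is smooth, $Y'>0$, and $0<1-Y(r)\le(1-r)^2$. Extend
$Y$ from $[1-2d,1]$ to $[0,1]$ so that it is smooth on $[0,1)$, $Y'>0$ on $(0,1)$,
and $Y(r)=Y(0)+r^2$ near $0$. Define $f$ by
\begin{equation}\label{profile}
f(Y(r))=Y''(r)+\frac{n-1}rY'(r),\qquad0<r\le1,
\end{equation}
with $f=2n$ on $(-\infty,Y(0)]$ and $f=-1$ on $[1,\infty)$. Then $f$ is smooth on
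$\R\setminus\{1\}$ and equals the nondecreasing function $f_*$ on
$[Y(1-2d),\infty)$. It has all the stated properties.

If $n=1$, extend $Y$ as an even $2$-periodic function. If $n\ge2$, continue $Y$ as
a solution of \eqref{profile} to $r>1$; this is possible for all $r$ because $f$ is
bounded and continuous. Let $\Phi'=f$. The energy
$\mathcal E=\frac12Y'^2-\Phi(Y)$ satisfies $\mathcal E'=-(n-1)Y'^2/r$. For $r>1$ it
follows that
\[
-\Phi(Y(r))\le\mathcal E(r)<\mathcal E(1)=-\Phi(1)<\mathcal E(0)=-\Phi(Y(0)).
\]
So $Y$ stays between $Y(0)$ and $1$. In both cases $\bar y(x)=Y(|x|)$ is a bounded
stationary solution.

\noindent{\it Step 2. We estimate the perturbation in $\R^n$.}

Solutions exist for all bounded data, by mollification of $f$ and the
Arzel\`a--Ascoli theorem. For two solutions, $(y-\tilde y)_+$ is a bounded
subsolution of $\partial_t-\Delta-K_0$. Hence
\begin{equation}\label{compare}
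(y-\tilde y)_+(t)\le e^{K_0t}e^{t\Delta}(y^0-\tilde y^0)_+ .
\end{equation}
Take a nonzero $\phi\in C_0^\infty(B_{1/2})$ with $0\le\phi\le1$, and put
$u=(\bar y-y_\varepsilon)/\varepsilon$. Then
\[
0\le u\le e^{K_0t}e^{t\Delta}\phi,\qquad
\partial_tu-\Delta u+\big(f(\bar y)-f(y_\varepsilon)\big)/\varepsilon=0.
\]
In particular $u(T)$ is bounded in $L^1\cap L^\infty$. In $B_{1/2}$ we have
$y_\varepsilon\le\bar y\le Y(1/2)<1$, and $f$ is Lipschitz on this range. So $u$
dominates $e^{-Ct}$ times the Dirichlet heat flow of $\phi$ in $B_{1/2}$, and
$\|u(T)\|_2\ge c$.

\noindent{\it Step 3. We estimate the perturbation in $\omega$.}

Let $\eta=(\varepsilon e^{K_0T})^{1/2}$. For $1-d\le|x|<1$ we have
$1-y_\varepsilon\le(1-|x|)^2+\eta^2$. For small $\varepsilon$, both $\bar y$ and
$y_\varepsilon$ then lie in $[Y(1-2d),1]$, and so
\[
f(\bar y)-f(y_\varepsilon)
=\frac{\varepsilon u}{\sqrt{1-\bar y}+\sqrt{1-y_\varepsilon}}\ge\varepsilon Vu,
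\qquad V(x):=\frac{\mathbf 1_{B_1}(x)}{2(1-|x|+\eta)},
\]
with $V=0$ outside $B_1$. Outside this annulus, $V\le1/(2d)$. Therefore
$\partial_tu-\Delta u+Vu\le K'u$ in $\R^n\times(0,T]$, where $K'=K_0+1/(2d)$. Let
\[
b(x)=2+\int_0^{(1-|x|)_+}\log(1+s/\eta)\,ds.
\]
This function is radial, nonincreasing in $|x|$, and $C^1$ away from the origin.
Thus $\Delta b\le2V\le Vb$ in the sense of distributions. Also
$b\ge c|\log\varepsilon|$ on $B_{1/2}$. The weak maximum principle gives
$u\le Ce^{K't}b/|\log\varepsilon|$. Since $b=2$ on $\omega$,
\[
\|u(T)\|_{L^2(\omega)}^2\le\|u(T)\|_{L^\infty(\omega)}\|u(T)\|_1
\le C/|\log\varepsilon|.
\]
Finally, $\Lambda$ and $\|\varphi_0\|_2/\|\varphi_0\|_{H^{-1}}$ remain bounded as
$\varepsilon\to0$. So none of the three estimates can hold.
\end{proof}

\begin{remark}
The failure also occurs in the class of data of \cite{ZY}. Translate the variable
$y$ so that $f(0)=0$, and replace $\bar y$ by $\mathbf 1_{B_R}\bar y$ in both
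initial data. By \eqref{compare} and dominated convergence, the difference at time
$T$ tends to $\varepsilon u(T)$ in $L^2$ as $R\to\infty$.
\end{remark}

\section{Appendix A}

\subsection{Proof of Lemma \ref{regular}}

We use the interior Schauder estimate \cite{Li}. For $0<\theta<1$ and
$t_0<t_1<1$, it bounds the $C^{2+\theta,1+\theta/2}$ norm of a function $w$ on
$\R^n\times[t_1,1]$ by
$C(\sup|w|+\|\partial_tw-\Delta w\|_{C^{\theta,\theta/2}})$, where these two norms
are taken on $\R^n\times[t_0,1]$.

\begin{proof}
The bounds for $u$ follow by differentiating $\Gamma$. For $0<t\le1$ put
\[
\tilde y(x,t)=y(\sqrt\tau x,\tau t),\qquad
\tilde w(x,t)=\tau^{-1}w(\sqrt\tau x,\tau t).
\]
Then $\tilde y=u(\sqrt\tau x,\tau t)+\tau\tilde w$, and $\tilde w$ is the Duhamel
integral of the bounded function $-f(\tilde y)$. Hence $\tilde w$ is bounded,
Lipschitz in $x$ and $\frac12$-H\"older in $t$, uniformly in $\tau$. The same holds
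for $\tilde y$ when $t\ge1/16$, so $f(\tilde y)$ is bounded in
$C^{\alpha,\alpha/2}$ there. By the Schauder estimate, $\tilde w$ is bounded in
$C^{2+\alpha,1+\alpha/2}$ for $t\ge1/8$. This proves \eqref{r1} and \eqref{r2}, and
shows that $\tilde y$ is uniformly Lipschitz in $t$ for $t\ge1/8$.

For $0<h\le1/8$, write $\delta_hg(t)=g(t)-g(t-h)$. For $t\ge1/4$ we have
$|\delta_h\tilde w|\le Ch$, $|\delta_hf(\tilde y)|\le Ch^\alpha$ and
$\|\delta_hf(\tilde y)\|_{C^{\alpha,\alpha/2}}\le C$. With
$\theta=\alpha-\sigma$, interpolation gives
$\|\delta_hf(\tilde y)\|_{C^{\theta,\theta/2}}\le Ch^{\sigma}$. The Schauder
estimate for $\delta_h\tilde w$ yields
$|\delta_h\partial_t\tilde w|\le Ch^\sigma$ for $t\ge1/2$. Larger increments are
covered by the bound on $\partial_t\tilde w$. This proves \eqref{r3}.
\end{proof}

\subsection{Proof of Lemma \ref{oned}}

\begin{proof}
The hypotheses pass to subintervals. After an integration by parts against a
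primitive of $g'(Y)$, it is therefore enough to treat $\phi=1$.

$(i)$ Split $J$ at the zero of $Y'$, if there is one. By a translation and
reflections of the variable, of $Y$ and of the argument of $g$, we may assume that
$J=[0,b]$, $Y''\ge\mu$ and $p=Y'\ge0$. Then $p(x)\ge\mu x$, and
\[
0\le Y(x)-Y(0)\le xp(x)\le p(x)\min\{\ell,p(x)/\mu\}.
\]
So $G=g(Y)-g(Y(0))$ satisfies $|G|\le[g]_\sigma p^\sigma\min\{\ell,p/\mu\}^\sigma$.
In particular $|G|/p\le[g]_\sigma\mu^{\sigma-1}\ell^{2\sigma-1}$. For
$0<\delta<b$,
\[
\int_\delta^bg'(Y)\,dx=\Big[\frac Gp\Big]_\delta^b+\int_\delta^b\frac{Gp'}{p^2}\,dx.
\]
Since $p$ is increasing, the last integral is bounded in absolute value by
\[
[g]_\sigma\int_0^\infty p^{\sigma-2}\min\{\ell,p/\mu\}^\sigma\,dp
=[g]_\sigma\mu^{\sigma-1}\ell^{2\sigma-1}
\Big(\frac1{2\sigma-1}+\frac1{1-\sigma}\Big).
\]
Let $\delta\to0$.

$(ii)$ Put $G=g(Y)$ and $R=1/Y'$. Then $\int_Jg'(Y)=\int_JR\,dG$, and
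\[
[G]_\sigma\le B^\sigma[g]_\sigma,\qquad\sup|R|+|J|^\sigma[R]_\sigma\le C(\mu,B).
\]
Let $S_i$ be the left Riemann--Stieltjes sum over $2^i$ equal subintervals. Then
$|S_0|\le C[g]_\sigma|J|^\sigma$ and
\[
|S_{i+1}-S_i|\le2^i[R]_\sigma[G]_\sigma(2^{-i-1}|J|)^{2\sigma}
\le C2^{i(1-2\sigma)}[g]_\sigma|J|^\sigma.
\]
As $\sigma>1/2$, summing over $i$ proves the claim.
\end{proof}

\end{document}
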